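# A short proof of the uniform convergence rates for longitudinal data on compact Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai, Lin and Müller (2021) obtained uniform convergence rates for local linear estimates of the mean and covariance functions of manifold-valued longitudinal data. We give an elementary proof for the mean, based on one exponential bound, one finite net and one Taylor expansion. It needs no chaining, peeling, preliminary consistency result or intermediate minimizer, and the covariance rate follows by the same method. As in the original work, the manifold is compact, the data avoid the cut locus of the mean, and the mean is a unique nondegenerate minimizer. We also state two requirements that the original formulation leaves out: the model must be smooth in time at the population level, and the bandwidths must be at least a negative power of the sample size. Examples show that the stated rate for the mean is false if either is omitted. For smaller bandwidths we prove it with a corrected logarithm.

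**Keywords:** Fréchet mean, functional data analysis, local linear smoothing, sampling schemes, uniform convergence

## 1 | INTRODUCTION

For Euclidean functional data, uniform rates for local linear smoothers are available under both sparse and dense sampling (Li and Hsing, 2010; Zhang and Wang, 2016). Dai, Lin and Müller (2021), henceforth DLM, carried these rates over to Riemannian manifolds using local Fréchet regression (Petersen and Müller, 2019). The mean estimate then has no closed form. It minimizes a sum of squared distances, with signed weights, that need not be convex.

Such estimates are usually analyzed by M-estimation theory. One introduces the minimizer of a smoothed population criterion and bounds its bias. One then proves consistency, controls local increments by chaining, and extracts the rate by peeling into shells. DLM work in an M-estimation framework with this intermediate minimizer, and Shao, Lin and Yao (2022) add a local version of their result. For independent responses, Chen and Müller (2022), Im and Jeon (2026) and Im (2026) obtain uniform rates under entropy conditions. Chaining and peeling are the main tools of Schötz (2022) and, for spatial data, of Chouaf and Liu (2026). Chang and Hu (2026) study minimax rates for manifold-valued functional data under a convexity condition. Our comparisons rest on the main texts of these papers or excerpts from them; we have not had access to the supplementary proofs of DLM.

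The simplification rests on three observations. First, the target rate already contains a logarithm, so a union bound over a net of polynomial size costs nothing. If each loss increment is divided by the distance between its two arguments, this one bound controls all scales at once. Second, after centering each loss at its conditional mean given the observation time, the criterion obeys a growth inequality around the true mean on the *whole* manifold. Consistency, bias and rate then come from a single quadratic inequality. Third, the contribution of a subject is dominated by a binomial count, so dependence within subjects and the distinction between sparse and dense designs need no separate treatment.

The individual devices are known. Normalized increments appear in van de Geer (2000) and, for Fréchet means, in Schötz (2019). Playing quadratic growth against a Lipschitz perturbation is standard in optimization (Bonnans and Shapiro, 2000). Nets and bounded local linear weights are textbook tools (Tsybakov, 2009), and Chouaf and Liu (2026) also compare Hessians by interpolation, as we do in Lemma 2. Our contribution is their combination.

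## 2 | METHODOLOGY

### 2.1 | Preliminaries for manifolds

Let $\mathcal M\subset\mathbb R^D$ be a smooth, connected, complete Riemannian submanifold with geodesic distance $d$, and write $\mathrm{Cut}(p)$ for the cut locus of $p$. We use the following standard facts (Lee, 2018, Chapter 10). On the open set $\{(p,y):y\notin\mathrm{Cut}(p)\}$, the maps $d^2(p,y)$ and $\mathrm{Log}_p\,y$ are smooth, and $\nabla_p d^2(p,y)=-2\,\mathrm{Log}_p\,y$. The cut time is continuous on the unit tangent bundle. Hence, for compact $\mathcal M$, the function $d(y,\mathrm{Cut}(p))$ is continuous in $(p,y)$.

### 2.2 | Statistical model

Let $X$ be an $\mathcal M$-valued process on an interval $\mathcal T$, with Fréchet mean $\mu(t)$. Put $L(t)=\mathrm{Log}_{\mu(t)}X(t)$ and $\Gamma(s,t)=E\{L(s)L(t)^{\mathrm T}\}$. These are well defined under conditions (X0) and (X1) of DLM, which we keep: the mean is unique, and $X(t)$ stays a fixed distance from $\mathrm{Cut}(\mu(t))$.

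There are $n$ independent and identically distributed subjects. Subject $i$ is observed at $m=m_n$ independent times $T_{ij}$ with density $f$, independent of $X_i$. The responses $Y_{ij}$ satisfy
$$\mathrm{Log}_{\mu(T_{ij})}Y_{ij}=L_{ij}=L_i(T_{ij})+\epsilon_{ij}.$$
Let $P_t$ be the law of $Y_{ij}$ given $T_{ij}=t$, and set $F(p,t)=\int d^2(p,y)\,P_t(dy)$. We require:

**(Y0)** Given the times, the errors are centered and independent of each other and of the $X_i$, and the law of $\epsilon_{ij}$ depends only on $T_{ij}$. For each $t$, the unique minimizer of $F(\cdot,t)$ is $\mu(t)$.

**(Y1)** For some $\varepsilon_1>0$ and every $t$, $d(y,\mathrm{Cut}(\mu(t)))\ge\varepsilon_1$ for $P_t$-almost all $y$.

### 2.3 | Estimation

For a kernel $K$ and a bandwidth $h=h_\mu$, put $x_{ij}=(T_{ij}-t)/h$ and $z(x)=(1,x)^{\mathrm T}$. Define
$$\hat S(t)=\frac1{nmh}\sum_{i,j}K(x_{ij})z(x_{ij})z(x_{ij})^{\mathrm T},\qquad W_{ij}(t)=\frac{K(x_{ij})\{\alpha(t)+\beta(t)x_{ij}\}}{nmh},\tag{1}$$
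where $(\alpha(t),\beta(t))$ is the first row of $\hat S(t)^{-1}$. These are the weights $w_i\hat\omega_{ij}$ of DLM. The estimate $\hat\mu(t)$ is any minimizer over $p\in\mathcal M$ of
$$Q_n(p,t)=\sum_{i,j}W_{ij}(t)\,d^2(p,Y_{ij}).$$

Let $\hat U_{ij}=\mathrm{Log}_{\hat\mu(T_{ij})}Y_{ij}$. The estimate $\hat\Gamma(s,t)$ is the intercept of the local linear least squares fit at $(s,t)$ of the matrices $\hat U_{ij}\hat U_{il}^{\mathrm T}$, $j\ne l$, on $(T_{ij},T_{il})$. The fit uses the product kernel with bandwidth $h_\Gamma$.

## 3 | ASYMPTOTIC PROPERTIES

The following conditions are those of DLM, with their labels. Condition (X3) is weakened.

**(M0)** $\mathcal T$ is a compact interval, and $\mathcal M$ has finite diameter $\Delta$ and is therefore compact.

**(K0)** $K$ is a symmetric density that is Lipschitz on $[-1,1]$ and zero elsewhere.

**(X3)** $f$ is bounded above and away from zero on $\mathcal T$.

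**(L1)** The Hessian of $v\mapsto F(\mathrm{Exp}_{\mu(t)}v,t)$ at $0$ is at least $c_0I$, for some $c_0>0$ and all $t$.

**(H1)** $h_\mu\to0$ and $\log n/(nmh_\mu)\to0$.

**(H2)** $h_\Gamma\to0$, $\log n/(nm^2h_\Gamma^2)\to0$ and $\log n/(nmh_\Gamma)\to0$.

For smoothness in time, DLM assume (X2), that the paths of $X$ are twice continuously differentiable. Taken literally, this does not even make $\mu$ differentiable, and the stated rate can fail (Example 1). We use its population form instead.

**(S)** $F(p,t)$ is continuous in $t$. There are vectors $a_t$ and constants $C,\delta_0>0$ such that
$$\|\nabla_pF(\mu(t),s)-(s-t)a_t\|\le C(s-t)^2\quad\text{whenever }|s-t|\le\delta_0 .$$

In Euclidean space $\nabla_pF(\mu(t),s)=2\{\mu(t)-\mu(s)\}$, so this inequality is the familiar consequence of a bounded $\mu''$. On a manifold, (S) follows from (X2) when $\mu$ is $C^2$, the path derivatives satisfy a moment bound, and the noise has a fixed law in a $C^2$ frame. Appendix C gives the precise statement. Condition (L0) of DLM, on existence and uniqueness of the smoothed and empirical minimizers, is not needed.

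We say that a statement holds *with high probability* if it holds outside an event of probability $O(n^{-2})$. Put
$$r_n^2=\frac{\log(n/h_\mu)}{nmh_\mu}+\frac{\log(n/h_\mu)}{n}.$$

**Theorem 1.** *Assume (M0), (K0), (X3), (Y0), (Y1), (L1) and (S), and let $h_\mu\to0$ and $r_n\to0$. There is a constant $C$ such that, with high probability, $\hat\mu$ is defined on all of $\mathcal T$ and every choice of minimizers satisfies*
$$\sup_{t\in\mathcal T}d(\hat\mu(t),\mu(t))\le C(h_\mu^2+r_n).$$
*In particular, if (H1) holds and $\log(1/h_\mu)=O(\log n)$, then $r_n\to0$ and*
$$\sup_{t\in\mathcal T}d^2(\hat\mu(t),\mu(t))=O_P\Big(h_\mu^4+\frac{\log n}{nmh_\mu}+\frac{\log n}{n}\Big).\tag{2}$$

Display (2) is the conclusion of Theorem 1 of DLM, including the endpoints of $\mathcal T$. By the Borel–Cantelli lemma, the rate also holds almost surely.

The condition $\log(1/h_\mu)=O(\log n)$ follows from (H1) whenever $m$ grows at most polynomially in $n$. Whatever $m$ is, it holds for the bandwidths $(\log n/nm)^{1/5}$ in the sparse regime $m\ll(n/\log n)^{1/4}$, and for $(\log n/n)^{1/4}$ in the denser regimes. It cannot be dropped from (2), by Example 2.

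**Theorem 2.** *Assume all the conditions for (2), together with (H2), $m\ge2$ and $\log(1/h_\Gamma)=O(\log n)$. Suppose that $\Gamma$ has bounded second partial derivatives. Then*
$$\sup_{s,t\in\mathcal T}\|\hat\Gamma(s,t)-\Gamma(s,t)\|_F^2=O_P\Big(h_\mu^4+h_\Gamma^4+\frac{\log n}{nmh_\mu}+\frac{\log n}{n}+\frac{\log n}{nm^2h_\Gamma^2}+\frac{\log n}{nmh_\Gamma}\Big).$$

This is the conclusion of Theorem 2 of DLM. The proofs are in Appendices A and B.

## 4 | EXAMPLES

In both examples $\mathcal M$ is the unit circle with its angular coordinate, $\mathcal T=[-1/2,1/2]$, $f=1$, and $K$ is the Epanechnikov kernel. The errors are $\pm a$ with equal probability, for a small fixed $a>0$.

**Example 1 (smooth paths are not enough).** Let $X(t)=a\cos(\Omega t)$ with $\Omega$ standard Cauchy, and take $m=1$ and $h=n^{-1/5}$. The paths are analytic, but $\mu(t)=ae^{-|t|}$ has a corner.

Consider weights with sum one and bounded absolute sum, such as those in (A2) below. The weighted Fréchet function is within $O(a)$ of $d^2(\cdot,0)$. Its minimizers therefore lie in $(-\pi/2,\pi/2)$, where it is a Euclidean quadratic. So all the minimizers considered by DLM are unique, the empirical one with high probability, and their conditions hold.

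Moreover, $\hat\mu$ is the ordinary local linear smoother. Its stochastic error at $0$ is $O_P(n^{-2/5})$, so
$$\hat\mu(0)-\mu(0)=-ah\int|x|K(x)\,dx+o_P(h).$$
The squared error has order $n^{-2/5}$, whereas (2) would give $n^{-4/5}\log n$.

**Example 2 (very small bandwidths).** Let $X\equiv0$ and $m=1/h=4^n$, so that (S) and (H1) hold. Divide $\mathcal T$ into $m/2$ windows of length $2h$.

A given window contains no negative error with probability $(1-h)^{nm}\sim e^{-n}$, so the expected number of such windows diverges. These events are pairwise negatively correlated, since $1-2h\le(1-h)^2$. By Chebyshev's inequality, such a window exists with probability tending to one. All $m/2$ windows contain at least two observations with probability $1-O(4^nne^{-2n})$.

At the center of a window with no negative error, $Q_n(p,t)=d^2(p,a)$. There the estimate is uniquely defined and equals $a$, while $\mu=0$. Thus (2) fails.

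## 5 | CONCLUDING REMARKS

The stochastic part of the proof uses only that $\mathcal M$ is a bounded metric space with nets of polynomial size. Differential geometry enters the proof of Theorem 1 only through the deterministic Lemma 2.

The inequality in (S) is used once, to bound a gradient. If only the continuity in (S) is assumed, the same proof gives the first bound of Theorem 1 with $h_\mu^2$ replaced by
$$\sup_t\,\inf_a\,\sup_{|s-t|\le h_\mu}\|\nabla_pF(\mu(t),s)-(s-t)a\|.$$

## APPENDIX A: PROOF OF THEOREM 1

Write $h=h_\mu$, $r=r_n$ and $\ell=\log(n/h)$, and take $n$ large. The positive constants $c$ and $C$ may change from line to line, but do not depend on $n$, $t$, $p$ or $q$.

**Lemma 1.** *Let $\kappa$ be Lipschitz on $[-1,1]$ and zero elsewhere. For $p,q\in\mathcal M$, let $\phi_{p,q}$ be measurable functions on $\mathcal T\times\mathcal M$, possibly depending on $n$, such that*
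$$|\phi_{p,q}|\le C,\qquad|\phi_{p,q}-\phi_{p',q'}|\le Cn\{d(p,p')+d(q,q')\}.$$
*Put $A(t,p,q)=(nmh)^{-1}\sum_{i,j}\kappa(x_{ij})\phi_{p,q}(T_{ij},Y_{ij})$. Then $\sup_{t,p,q}|A-EA|\le Cr$ with high probability.*

*Proof.* First fix $(t,p,q)$. For this step we use only that $\kappa$ vanishes outside $[-2,2]$ and that, after rescaling, $|\kappa\phi_{p,q}|\le1$.

The contribution $Z_i=\sum_j\kappa(x_{ij})\phi_{p,q}(T_{ij},Y_{ij})$ of subject $i$ satisfies
$$|Z_i|\le N_i:=\#\{j:|x_{ij}|\le2\}.$$
The count $N_i$ is binomial with mean $\nu\le\lambda:=4mh\sup f$, so $Ee^{uN_i}\le\exp\{\nu(e^u-1)\}$. Put $V=\lambda(1+\lambda)$ and $\psi(x)=e^x-1-x$. We have $\psi(x)\le\psi(y)$ for $|x|\le y$, and $\psi(x)\le x^2$ on $[0,1]$. Using $\log y\le y-1$, we get, for $0<u\le1/(2+2\lambda)$,
$$\log Ee^{\pm u(Z_i-EZ_i)}\le E\psi(\pm uZ_i)\le E\psi(uN_i)\le\psi\{\nu(e^u-1)\}+\nu\psi(u)\le4u^2V.$$
The choice $u=\sqrt{\ell/(nV)}$ is allowed, because $u(1+\lambda)\asymp r\to0$. By independence of the subjects and Markov's inequality, for every $B>0$,
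$$P\Big\{\Big|\sum_i(Z_i-EZ_i)\Big|>(B+4)\sqrt{nV\ell}\Big\}\le2e^{-B\ell}.\tag{A1}$$
Note that $\sqrt{nV\ell}/(nmh)\asymp r$.

Now take an $(h/n)$-net of $\mathcal T$ and an $n^{-2}$-net of $\mathcal M$. They give at most $e^{C\ell}$ triples $(t',p',q')$. Replacing $(t,p,q)$ by a nearest triple changes $A$ by at most $C\bar A(t')$. Here $\bar A$ is the average defined like $A$, with $\phi=1$ and the kernel
$$\bar\kappa(x)=n^{-1}\mathbf 1\{|x|\le2\}+\mathbf 1\big\{\big||x|-1\big|\le n^{-1}\big\}.$$
The second term allows for jumps of $\kappa$ at $\pm1$. Since $E\bar A\le C/n\le Cr$, the same replacement changes $EA$ by at most $Cr$. Apply (A1) to $A$ and $\bar A$ at all points of the net, with $B$ a large constant. The union bound gives the claim. ∎

**The weights.** Lemma 1 with $\phi=1$ shows that $\sup_t\|\hat S(t)-E\hat S(t)\|\le Cr$ with high probability. For every $t$, one of the intervals $[t,t+h]$ and $[t-h,t]$ lies in $\mathcal T$. So $E\hat S(t)$ dominates $\inf f$ times one of the two positive definite matrices $\int_0^1Kzz^{\mathrm T}$ and $\int_{-1}^0Kzz^{\mathrm T}$. It is also bounded. Hence, with high probability, $\hat S(t)$ and its inverse are uniformly bounded, and (1) gives, for all $t$,
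$$\sum W_{ij}=1,\qquad\sum W_{ij}(T_{ij}-t)=0,\qquad\sum|W_{ij}|\le C,\qquad|\alpha|+|\beta|\le C.\tag{A2}$$
Also $W_{ij}=0$ unless $|T_{ij}-t|\le h$. On this event $Q_n(\cdot,t)$ is continuous on a compact space, so it has a minimizer.

Define $\bar Q(p,t)=\sum_{i,j}W_{ij}(t)F(p,T_{ij})$.

**Lemma 2.** *On the event (A2), for all $t\in\mathcal T$ and all $p\in\mathcal M$,*
$$\bar Q(p,t)-\bar Q(\mu(t),t)\ge c\,d^2(p,\mu(t))-Ch^2d(p,\mu(t)).$$

*Proof.* The function $F$ is $2\Delta$-Lipschitz in $p$ and continuous in $t$. It is therefore uniformly continuous, and its unique minimizer $\mu$ is continuous. By (A2),
$$\sup_{p,t}|\bar Q(p,t)-F(p,t)|\le\eta_n$$
for some deterministic $\eta_n>0$ tending to zero.

*Points near $\mu(t)$.* By (Y1) and Section 2.1, there is $\rho_0>0$ such that, for all $s$ and $P_s$-almost all $y$,
$$d(p,\mu(s))\le2\rho_0\quad\Longrightarrow\quad d(y,\mathrm{Cut}(p))\ge\varepsilon_1/2.\tag{A3}$$
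The pairs $(p,y)$ satisfying the last inequality form a compact set on which $d^2$ is smooth. Since $\mu$ is uniformly continuous, the functions
$$g(v)=\bar Q(\mathrm{Exp}_{\mu(t)}v,t),\qquad g_0(v)=F(\mathrm{Exp}_{\mu(t)}v,t)$$
have third derivatives bounded by $C$ on $\|v\|\le\rho_0$.

Apply a central second difference with step $\tau=\eta_n^{1/3}$ to $g-g_0$, in any direction. This gives
$$\|\nabla^2g(0)-\nabla^2g_0(0)\|\le4\eta_n/\tau^2+C\tau\to0,$$
so $\nabla^2g(0)\ge(c_0/2)I$ by (L1). By (A2) and (S),
$$\|\nabla g(0)\|=\Big\|\sum W_{ij}\{\nabla_pF(\mu(t),T_{ij})-(T_{ij}-t)a_t\}\Big\|\le Ch^2.$$
Taylor's formula yields
$$g(v)-g(0)\ge(c_0/4)\|v\|^2-C\|v\|^3-Ch^2\|v\|.$$
This proves the claim for $d(p,\mu(t))\le\rho$, with $\rho$ a small fixed constant.

*Other points.* On the compact set $\{(p,t):d(p,\mu(t))\ge\rho\}$, the continuous positive function $F(p,t)-F(\mu(t),t)$ is at least some $\gamma>0$. There
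$$\bar Q(p,t)-\bar Q(\mu(t),t)\ge\gamma-2\eta_n\ge\frac{\gamma}{2\Delta^2}\,d^2(p,\mu(t)).\qquad∎$$

**Proof of Theorem 1.** Put $e_p(s,y)=d^2(p,y)-F(p,s)$. Then $e_p(T_{ij},Y_{ij})$ has conditional mean zero given $T_{ij}$, and
$$R(p,t):=Q_n(p,t)-\bar Q(p,t)=\sum W_{ij}(t)\,e_p(T_{ij},Y_{ij}).$$
The triangle inequality gives $|e_p-e_q|\le4\Delta\,d(p,q)$. Hence
$$\phi_{p,q}=\frac{e_p-e_q}{d(p,q)+n^{-1}}$$
is bounded by $4\Delta$ and is $8\Delta n$-Lipschitz in each of $p$ and $q$.

Apply Lemma 1 with $\kappa(x)=K(x)$ and with $\kappa(x)=xK(x)$. In both cases $EA=0$. By (1) and (A2), with high probability,
$$|R(p,t)-R(q,t)|\le Cr\{d(p,q)+n^{-1}\}\quad\text{for all }t,p,q.$$
Let $\delta=d(\hat\mu(t),\mu(t))$. Lemma 2 and the inequality $Q_n(\hat\mu(t),t)\le Q_n(\mu(t),t)$ give
$$c\delta^2-Ch^2\delta\le\bar Q(\hat\mu(t),t)-\bar Q(\mu(t),t)\le R(\mu(t),t)-R(\hat\mu(t),t)\le Cr(\delta+n^{-1}).$$
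So either $\delta\le n^{-1}\le r$, or $c\delta\le Ch^2+2Cr$. This holds for all $t$ simultaneously. ∎

## APPENDIX B: PROOF OF THEOREM 2

Now write $h=h_\Gamma$, and put $r_\Gamma^2=n^{-1}\{1+(mh)^{-2}\}\log n$, which tends to zero by (H2). For $t=(t_1,t_2)$, let $x_{ijl}=(T_{ij}-t_1,T_{il}-t_2)/h$. Consider
$$A(t)=\frac1{nm(m-1)h^2}\sum_iZ_i,\qquad Z_i=\sum_{j\ne l}\kappa(x_{ijl})\,\phi(T_{ij},T_{il},Y_{ij},Y_{il}),$$
where $\phi$ is bounded and measurable, and $\kappa$ is Lipschitz on $[-1,1]^2$ and zero elsewhere. We claim that, with high probability,
$$\sup_t|A(t)-EA(t)|\le Cr_\Gamma.\tag{B1}$$

Fix $t$, and suppose only that $|\kappa\phi|\le1$ and that $\kappa$ vanishes outside $[-2,2]^2$. Let $N_i$ count the times of subject $i$ within $2h$ of $t_1$ or $t_2$. It is binomial with mean at most $\lambda=8mh\sup f$, so its $k$th factorial moment is at most $\lambda^k$. Since $|Z_i|\le N_i(N_i-1)$,
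$$EZ_i^2\le\lambda^4+4\lambda^3+2\lambda^2\le V:=4\lambda^2(1+\lambda^2).$$

Fix $B\ge6$, and put $b=B+\lambda n^{1/5}$ and $Z_i'=Z_i\mathbf 1\{N_i<b\}$. From $P(N_i\ge k)\le\lambda^k/k!\le(e\lambda/k)^k$ we obtain $P(N_i\ge b)\le(en^{-1/5})^B$. The Cauchy–Schwarz inequality then gives $|EZ_i-EZ_i'|\le\sqrt{V/n}$ for large $n$.

Next, $|Z_i'|\le b^2$, and $b^2=o(\sqrt{nV/\log n})$ because $n\lambda^2/\log n\to\infty$. Bernstein's inequality states that
$$P\Big\{\Big|\sum_i(Z_i'-EZ_i')\Big|>y\Big\}\le2\exp\Big\{-\frac{y^2}{2nV+4b^2y/3}\Big\}.$$
Taking $y=B\sqrt{nV\log n}$, we get, for large $n$,
$$P\Big\{\Big|\sum_i(Z_i-EZ_i)\Big|>(B+1)\sqrt{nV\log n}\Big\}\le n(en^{-1/5})^B+2n^{-B^2/3}.$$
Here $\sqrt{nV\log n}/\{nm(m-1)h^2\}\asymp r_\Gamma$.

An $(h/n)$-net of $\mathcal T^2$ has polynomial size in $n$. The last paragraph of the proof of Lemma 1 therefore applies, with $|x|$ read as the maximum norm in $\bar\kappa$. This proves (B1).

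The estimate is $\hat\Gamma(t)=\sum W_{ijl}\hat U_{ij}\hat U_{il}^{\mathrm T}$. Its weights are defined as in (1), with kernel $K(x_1)K(x_2)$, vector $z(x)=(1,x_1,x_2)^{\mathrm T}$ and normalization $nm(m-1)h^2$. Every window contains a full quadrant inside $\mathcal T^2$, so (B1) bounds the design matrix and its inverse as before. With high probability, the weights thus reproduce affine functions and satisfy $\sum|W_{ijl}|\le C$. Now decompose
$$\begin{aligned}\hat\Gamma(t)-\Gamma(t)={}&\sum W_{ijl}(\hat U_{ij}\hat U_{il}^{\mathrm T}-L_{ij}L_{il}^{\mathrm T})+\sum W_{ijl}\{L_{ij}L_{il}^{\mathrm T}-\Gamma(T_{ij},T_{il})\}\\&+\sum W_{ijl}\{\Gamma(T_{ij},T_{il})-\Gamma(t)\}.\end{aligned}$$

By (A3), the map $p\mapsto\mathrm{Log}_p\,Y_{ij}$ is uniformly Lipschitz near $\mu(T_{ij})$. The first sum is therefore $O(h_\mu^2+r_n)$ with high probability, by Theorem 1. In the second sum, the braces are bounded and, by (Y0), centered given the times. So (B1), applied to each entry, bounds it by $Cr_\Gamma$. The third sum is $O(h_\Gamma^2)$ by Taylor's formula. Squaring gives the theorem. ∎

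## APPENDIX C: SUFFICIENT CONDITIONS FOR SMOOTHNESS

**Proposition 1.** *Assume (M0), (X0)–(X2), (Y0) and (Y1). Suppose that $\mu$ is $C^2$ and that*
$$\Lambda=1+\sup_t\{\|X'(t)\|^2+\|X''(t)\|\}$$
*is integrable. Suppose also that $\epsilon_{ij}=H(T_{ij})\zeta_{ij}$, where $H$ is a $C^2$ frame along $\mu$ and the $\zeta_{ij}$ are copies of a bounded vector $\zeta$, independent of everything else. Then (S) holds, and $\Gamma$ has bounded second partial derivatives.*

*Proof.* The process $Y(t)=\mathrm{Exp}_{\mu(t)}\{L(t)+H(t)\zeta\}$ has continuous paths and marginal laws $P_t$. Hence $F$ is continuous. Also, almost surely, the separation in (Y1) holds for $Y(t)$ at all times simultaneously.

By (X1) and (Y1), the logarithms in $L(s)$ and in $\mathrm{Log}_{\mu(t)}Y(s)$, for $s$ near $t$, are evaluated on compact sets on which they are smooth. By the chain rule, both have first derivatives in $s$ bounded by $C\Lambda^{1/2}$ and second derivatives bounded by $C\Lambda$.

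We may therefore differentiate twice under the expectations in
$$\Gamma(s,t)=E\{L(s)L(t)^{\mathrm T}\},\qquad\nabla_pF(\mu(t),s)=-2E\,\mathrm{Log}_{\mu(t)}Y(s),$$
and the derivatives are bounded. The second expression vanishes at $s=t$, so Taylor's formula gives (S). ∎
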